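# On Solving Wide Equilibrium Models of Any Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium (DEQ) model outputs a fixed point of a weight-tied block. If the block has bounded output, for instance because it ends in a normalization layer, Brouwer's theorem provides a fixed point at every weight scale but no way to find it. We prove that at Gaussian initialization and large width, an approximate equilibrium can be found in polynomial time regardless of architecture and weight scale. The block may contain many layers, convolutions, attention, and shared or transposed weights. After a preprocessing step that does not see the weights, the solver runs in nearly linear time. The proof rests on a dimension-free strengthening of Brouwer's theorem: the fixed points of any bounded continuous map with Gaussian parameters can be reached by a short Gaussian martingale with bounded covariance.

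## 1 Introduction

A DEQ (Bai et al., 2019) replaces a stack of layers by a solution of $Z=f(Z)$. The model has two descriptions: the infinite-depth limit of a weight-tied network, and the output of a root-finder. Feng and Kolter (2023) derived its neural tangent kernel (NTK) in a regime where the two agree. Their block is a single ReLU layer whose weights are small enough to make it a contraction.

The blocks used in practice are transformers and multiscale convolutional networks, and nothing makes them contractions. What they have is a bounded output, so an equilibrium exists by Brouwer's theorem even when iterating the block is chaotic. It is far from clear that such an equilibrium defines a usable model. Finding Brouwer fixed points takes exponentially many evaluations in the worst case (Hirsch et al., 1989). It remains PPAD-hard at constant accuracy in the root-mean-square norm (Rubinstein, 2016). Random weights need not help, since many random problems have solutions that no stable algorithm can reach (Gamarnik, 2021).

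Which wide DEQs can be evaluated, then? We show that at Gaussian initialization, boundedness is enough. The argument uses only continuity of the nonlinearities and symmetry among the neurons, so it needs no mean-field equations for the architecture. We also show that depth cannot do the same job. Once the NTK recursion diverges, every solver that only runs the block forward needs a number of evaluations proportional to the width.

## 2 Background and Preliminaries

Analyses of wide DEQs typically assume a contraction (Feng and Kolter, 2023; Ling et al., 2022; Gao et al., 2023). Winston and Kolter (2020) instead parameterize a single layer so that it is monotone. Agarwala and Schoenholz (2022) locate the loss of stability under a freeness assumption. Past that point, mean-field theory predicts chaos (Sompolinsky et al., 1988; Poole et al., 2016), and the expected number of equilibria can be exponential in the width (Touboul, 2027). Our class of blocks is modeled on the tensor programs of Yang (2019).

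For general maps, the smoothed bounds for path following of Attias et al. (2025) are still exponential in the dimension. Closer to our work are algorithms that build a solution from many small increments. They appear in discrepancy theory (Bansal, 2010), spin glasses (Subag, 2021; Montanari, 2019; Jekel et al., 2025), rotation-invariant systems of equations (Montanari and Subag, 2023), and projection pursuit (Huang et al., 2026). For the random models, success is governed by a model-specific variational problem, and solutions can exist beyond its threshold. We borrow three ideas from this literature: choosing the covariance of each step by convex optimization, beating a union bound by concentration at speed $n^2$, and revealing the disorder along a Brownian bridge as Huang et al. do.

Our topological argument is inspired by mean curvature flow in high codimension (Ambrosio and Soner, 1996), its representation by martingales (Soner and Touzi, 2003), and the use of Morse theory for such flows by White (1995). It also uses the mollification device of Krylov (1997) and a classical index bound for min-max critical points (see Ghoussoub, 1993).

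**Our contributions.** Theorem 3.2 shows that the fixed points of an arbitrary bounded continuous map with Gaussian parameters can be reached incrementally. Theorem 3.4 turns this into an efficient solver for every bounded block. Theorem 4.1 shows that forward evaluations alone do not suffice.

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. An *array* is a matrix with $n$ rows, one per neuron, and a fixed number of columns. For arrays,
$$\|Y\|=|Y|/\sqrt n,\qquad \langle Y,Y'\rangle=\operatorname{tr}(Y^\top Y')/n,\qquad \mathsf d(Y,Y')=\min_\pi\|Y-\pi Y'\|,$$
where $\pi$ ranges over row permutations. The letters $G,G',G_k$ denote fresh standard Gaussian vectors. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Running times count real arithmetic operations and random samples. Complete proofs are in the appendix.

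## 3 Equilibria of DEQs with Arbitrary Blocks

Let $W_1,\dots,W_q\in\mathbb R^{n\times n}$ have $\mathcal N(0,1/n)$ entries and let $U\in\mathbb R^{n\times q}$ have $\mathcal N(0,1)$ entries, all independent. The columns of $U$ are the input weights and biases.

**Definition 3.1.** A family of maps $\phi$ between arrays, one for each $n$, is *regular* if:

1. $\phi(\pi Y)=\pi\phi(Y)$ for all row permutations $\pi$;
2. on each ball $\|Y\|\le M$, it is bounded and uniformly continuous for $\|\cdot\|$, uniformly in $n$;
3. it can be evaluated in time polynomial in $n$.

A *block* is a map $Z\mapsto f(Z)$ on $\mathbb R^{n\times p_0}$ of the form
$$h^j=A_j\,\phi_j(Z,U,h^1,\dots,h^{j-1})\quad(1\le j\le L),\qquad f(Z)=\phi_0(Z,U,h^1,\dots,h^L).$$
Here all $\phi_j$ are regular, each $h^j$ is one column, and each $A_j$ is some $W_s$ or $W_s^\top$, with repetitions allowed. The block is *bounded* if $\|\phi_0\|\le R_0$ everywhere, for a constant $R_0$.

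The input and the weight variances are fixed and absorbed into the $\phi_j$. Regular maps include Lipschitz activations such as ReLU and GELU, skip connections, pooling, and layer or group normalization with the usual positive constant in the denominator. They also include softmax attention with logits scaled by $1/n$.

Tokens, pixels and heads are separate columns, and their number is fixed. Repeating a matrix gives convolutions and position-wise layers, and wider layers are assembled from square matrices. A block is bounded whenever it ends in a normalization or a bounded activation.

### 3.1 A Gaussian Walk to a Fixed Point

The first theorem makes no reference to networks. Write points of $\mathbb R^{N+m}$ as $X=(w,y)$, with parameter $w$ and state $y$. Let $a^{ww}$ and $a^{yy}$ denote the corresponding diagonal blocks of a matrix $a$.

**Theorem 3.2.** *Let $F:\mathbb R^N\times\mathbb R^m\to\mathbb R^m$ be continuous with $|F|\le r$, and let $\mathcal V=\{(w,y):y=F(w,y)\}$. Let $K\ge2$ and $\delta=1/K$. There are a point $y_0$ with $|y_0|\le r$ and a process*
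$$X_0=(0,y_0),\qquad X_{k+1}=X_k+\sqrt{\delta a_k}\,G_k\quad(0\le k<K),$$
*with random matrices $0\preceq a_k\preceq I$ and with $G_k$ independent of $(a_0,\dots,a_k,G_0,\dots,G_{k-1})$, such that:*

1. *$X_K$ has the law of $X^*+\sqrt\delta\,G$, where $X^*\in\mathcal V$ almost surely and $G$ is independent of $X^*$;*
2. *$\delta\sum_k\mathbb E\operatorname{tr}(I_N-a_k^{ww})\le r^2$.*

*Proof sketch.* Allow all covariances $0\preceq a\preceq I$ of trace $N$, and consider the least achievable expected distance to $\mathcal V$. Brouwer's theorem says that $\mathcal V$ meets every $m$-disk spanning a large sphere in $\{w=0\}$. Hence a max-min of the value function over such disks starts at zero. This max-min is attained where the Hessian has $N$ nonpositive directions. Diffusing in those directions costs nothing, so the max-min stays zero as the horizon grows. An exact resampling identity then compresses the resulting walk into $K$ steps. ∎

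**Remark 3.3.** By the second conclusion, the parameter part of $X_K$ can be coupled to a standard Gaussian vector with mean square error $r^2$, however large $N$ is. We are free to rescale the state by a small factor $\kappa$. The error then becomes $\kappa^2r^2$, while the original state moves with covariance at most $\delta\kappa^{-2}I$ per step. So a fixed point for nearby parameters can always be assembled from small increments while the parameters are revealed. This is the kind of stability that overlap gap arguments rule out in hard random problems.

### 3.2 Existence Implies Efficient Computation

**Theorem 3.4.** *For every bounded block $f$ and every $\varepsilon>0$, there is a randomized polynomial-time algorithm that takes $W_1,\dots,W_q,U$ and w.h.p. returns $Z$ with*
$$\|Z-f(Z)\|\le\varepsilon .$$
*It consists of a polynomial-time preprocessing step that does not read the weights, followed by $O(n^2\log n)$ operations.*

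*Proof sketch.* Treat the hidden layers as additional unknowns and apply Theorem 3.2. This gives a reference walk that nearly reaches an equilibrium, with $K$ independent of $n$. We cannot compute its covariances. Up to permuting neurons, however, the outcome of a Gaussian step depends only on the mean and covariance seen by each individual neuron.

The set of achievable means and covariances concentrates at speed $n^2$. It is therefore nearly the same for all typical weights, at all states simultaneously. So the solver can copy the reference walk on its own weights by solving one convex problem per step. It needs only the reference statistics up to permutation, and polynomially many candidates cover all possibilities. ∎

**Remark 3.5.** For the candidate identified in the proof, the output is w.h.p. within $\varepsilon$ of a nonrandom array in the distance $\mathsf d$. A finite batch of inputs can be treated as a single block with shared weights. The Gram matrix of the resulting features is then nonrandom up to $O(\varepsilon)$, even if the block has many equilibria.

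**Remark 3.6.** The guarantee concerns the residual, and we do not claim that $Z$ is close to an exact equilibrium. The constants, and the exponent of the preprocessing time, depend on the block and on $\varepsilon$. Some assumption like permutation symmetry is necessary: without it, the case $L=0$ is the worst-case Brouwer problem.

## 4 Case Study: Single-layer DEQ

We now show that Theorem 3.4 cannot be obtained from depth or from the usual DEQ solvers. Let $f(z)=\phi(Wz+\sigma_Uu)$, where $u\sim\mathcal N(0,I_n)$, $\sigma_U>0$, and $\phi$ is a bounded $C^1$ function with bounded derivative, applied entrywise. For $0\le t\le s$ put
$$\Psi(t,s)=\mathbb E\,\phi(\xi)\phi(\xi'),$$
where $(\xi,\xi')$ is a centered Gaussian pair with variances $\sigma_U^2+s$ and covariance $\sigma_U^2+t$. Up to a shift, this is the kernel map $R_\sigma$ of Feng and Kolter (2023) for the activation $\phi$.

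Assume that $s=\Psi(s,s)$ has a unique root $s^*$, and let $\chi=\mathbb E\,\phi'(\xi)^2$ at $s=s^*$. In their notation $\chi=\dot\Sigma^*(x,x)$, and their NTK formula has denominator $1-\chi$ on the diagonal.

**Theorem 4.1.** *If $\chi>1$, there is $c>0$ with the following property. Any randomized algorithm that knows $u$ and accesses $W$ only through at most $cn$ adaptive products $v\mapsto Wv$ returns, w.h.p., a vector $z$ with $\|z-f(z)\|>c$.*

This covers forward iteration, Anderson acceleration, Broyden's method and Newton–GMRES. It applies to $\phi=\sigma_W\tanh$ for all large $\sigma_W$. Indeed, the root is unique because $\mathbb E\tanh^2(\sqrt v\,G)/v$ decreases in $v$, and $\chi\to\infty$ because $s^*\le\sigma_W^2$. Dereziński et al. (2026) prove a related worst-case bound for linear systems.

*Proof sketch.* Let $s_j$ be the squared norm of the projection of $z$ onto the first $j$ queries. For an approximate equilibrium, $s_j\le\Psi(s_{j-1},s^*)$ up to a small error, so no solver outruns the kernel recursion. When $\chi>1$, that recursion stalls below $s^*\approx\|z\|^2$. ∎

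## 5 Conclusion

At Gaussian initialization, the boundedness that gives a wide DEQ an equilibrium also makes an approximate equilibrium efficiently computable. Root-finding therefore defines a model well beyond the regime in which it agrees with infinite depth. It remains open to find exact equilibria, to obtain practical constants, and to treat trained weights.

## References

- A. Agarwala and S. Schoenholz. Deep equilibrium networks are sensitive to initialization statistics. ICML, 2022.
- L. Ambrosio and H. M. Soner. Level set approach to mean curvature flow in arbitrary codimension. *J. Differential Geom.*, 1996.
- I. Attias, Y. Dagan, C. Daskalakis, R. Yao and M. Zampetakis. Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884, 2025.
- S. Bai, J. Z. Kolter and V. Koltun. Deep equilibrium models. NeurIPS, 2019.
- N. Bansal. Constructive algorithms for discrepancy minimization. FOCS, 2010.
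- M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 2020.
- Z. Feng and J. Z. Kolter. On the neural tangent kernel of equilibrium models. arXiv:2310.14062, 2023.
- D. Gamarnik. The overlap gap property: a geometric barrier to optimizing over random structures. arXiv:2109.14409, 2021.
- T. Gao, X. Huo, H. Liu and H. Gao. Wide neural networks as Gaussian processes: lessons from deep equilibrium models. NeurIPS, 2023.
- N. Ghoussoub. *Duality and Perturbation Methods in Critical Point Theory*. Cambridge, 1993.
- I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields*, 1986.
- M. Hirsch, C. Papadimitriou and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
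- B. Huang, M. Sellke and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.
- D. Jekel, J. S. Sandhu and J. Shi. Potential Hessian ascent: the Sherrington–Kirkpatrick model. SODA, 2025.
- N. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations. *Algebra i Analiz*, 1997.
- Z. Ling, X. Xie, Q. Wang, Z. Zhang and Z. Lin. Global convergence of over-parameterized deep equilibrium models. arXiv:2205.13814, 2022.
- J. Milnor. *Morse Theory*. Princeton, 1963.
- A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. FOCS, 2019.
- A. Montanari and E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326, 2023.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
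- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.
- H. Sompolinsky, A. Crisanti and H. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 1988.
- H. M. Soner and N. Touzi. A stochastic representation for mean curvature type geometric flows. *Ann. Probab.*, 2003.
- E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
- J. Touboul. On the number of equilibria of random recurrent neural networks. arXiv:2612.43803, 2027.
- B. White. The topology of hypersurfaces moving by mean curvature. *Comm. Anal. Geom.*, 1995.
- E. Winston and J. Z. Kolter. Monotone operator equilibrium networks. NeurIPS, 2020.
- G. Yang. Tensor programs I. arXiv:1910.12478, 2019.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Details of Section 3.1

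We use the following consequence of Milnor (1963, Theorems 3.1 and 3.2, Remark 3.3).

**Deformation fact.** Let $g$ be a smooth function on Euclidean space that tends to $-\infty$ at infinity and has finitely many critical points, all nondegenerate. Suppose every critical point at level $\gamma$ has at least $m+1$ positive Hessian eigenvalues. Then, for small $\theta>0$, the set $\{g\ge\gamma-\theta\}$ deformation retracts onto $\{g\ge\gamma+\theta\}$ with cells of dimension at least $m+1$ attached. By cellular approximation, an $m$-disk in the first set whose boundary lies in the second can be deformed into the second with its boundary fixed.

Let $\mathcal A=\{a:0\preceq a\preceq I_{N+m},\ \operatorname{tr}a=N\}$ and $\varrho=r+2+4\sqrt m$. Fix $t\in(0,1]$. For an integer $T$, put $h=t/T$ and
$$V_0(X)=\min\{1,\operatorname{dist}(X,\mathcal V)\},\qquad V_{j+1}(X)=\min_{a\in\mathcal A}\mathbb E\,V_j(X+\sqrt{ha}\,G).$$
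Each $V_j$ is 1-Lipschitz with values in $[0,1]$. Choosing measurable minimizers shows that $V_j(X)$ is the mean of $V_0$ after a $j$-step walk from $X$ with covariances in $h\mathcal A$.

**Lemma A.1.** $\min_{|y|\le\varrho}V_T(0,y)\to0$ *as* $T\to\infty$.

*Proof.* Fix $\eta>0$ so small that $\eta(\varrho+1)^2\le1/4$ and $\eta(N+1)\le1/4$. Constants $C$ may depend on $\eta,N,m$, but not on $T$.

*Step 1: smoothing.* Let $u_j$ be the convolution of $V_j$ with a fixed smooth probability density supported in the ball of radius $\eta$. Then $|u_j-V_j|\le\eta$, and the derivatives of $u_j$ up to order three are bounded by $C$. For each fixed $a\in\mathcal A$, convolution preserves the inequality $V_{j+1}\le\mathbb EV_j(\cdot+\sqrt{ha}\,G)$. Taylor's formula gives
$$u_{j+1}\le u_j+\tfrac h2\operatorname{tr}(a\nabla^2u_j)+Ch^{3/2}.$$
Also $|V_{j+1}-V_j|\le\sqrt{hN}$, so $|\nabla^2u_{j+1}-\nabla^2u_j|\le C\sqrt h$. Let $u(s,\cdot)$ interpolate linearly between the functions $u(jh,\cdot)=u_j$. For $s$ off the grid,
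$$\partial_su\le\tfrac12\operatorname{tr}(a\nabla^2u)+C\sqrt h\qquad\text{for all }a\in\mathcal A.\tag{1}$$

The $y$-displacement of any of these walks has second moment at most $m$. By Chebyshev's inequality, a walk started at $|y|\ge\varrho-1$ ends at $|y|\ge r+1$ with probability at least $15/16$. Since $\mathcal V\subset\{|y|\le r\}$, we get $u\ge15/16$ wherever $|y|=\varrho$.

*Step 2: the max-min.* Put $g_s(X)=u(s,X)-\eta|X-X_\circ|^2$. Its critical points solve $X-\nabla u/(2\eta)=X_\circ$. By the theorems of Sard and Fubini, we can choose $|X_\circ|\le1$ so that for almost every $s$ all critical points are nondegenerate. They lie in a fixed compact set because $|\nabla u|\le1$, so for these $s$ there are finitely many.

Consider the continuous maps $\psi=(\psi^w,\psi^y):\{|y|\le\varrho\}\to\mathbb R^{N+m}$ with $\psi(y)=(0,y)$ for $|y|=\varrho$. Define
$$\gamma(s)=\sup_\psi\min_{|y|\le\varrho}g_s(\psi(y)).$$
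This function is Lipschitz in $s$. On the common boundary of the disks, $g_s\ge15/16-1/4>1/2$.

For each $\psi$, the vector field $y\mapsto\psi^y(y)-F(\psi(y))$ points outward on the boundary. By Brouwer's theorem it has a zero. Thus every disk meets $\mathcal V$, and $\gamma(0)\le\eta$.

*Step 3: the derivative.* Take $s$ off the grid such that $\gamma(s)<1/2$, $\gamma'(s)$ exists, and all critical points of $g_s$ are nondegenerate. For $s'$ near $s$, the implicit function theorem and compactness show that the critical points of $g_{s'}$ form finitely many $C^1$ curves $X_i(s')$. Each is nondegenerate with constant signature.

For each such $s'$, some critical point at level $\gamma(s')$ has at most $m$ positive eigenvalues. Otherwise the deformation fact would push a nearly optimal disk above level $\gamma(s')$. The same index $i$ occurs along a sequence $s'\to s$. By continuity $\gamma(s)=g_s(X_i(s))$, and differentiating along the sequence gives
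$$\gamma'(s)=\partial_su(s,X_i(s)).$$
At $X_i(s)$ the matrix $\nabla^2u-2\eta I$ has at least $N$ negative eigenvalues. In (1), take $a$ to be the projection onto $N$ of the corresponding eigenvectors. This gives $\gamma'(s)\le\eta N+C\sqrt h$.

The same bound therefore holds almost everywhere for the derivative of $\min\{\gamma,1/2\}$. For large $T$ we obtain $\gamma(t)\le\eta(N+1)+C\sqrt h$. Testing with the flat disk $\psi(y)=(0,y)$ gives
$$\min_{|y|\le\varrho}V_T(0,y)\le\eta\big(N+2+(\varrho+1)^2\big)+C\sqrt h .$$
Let $T\to\infty$ and then $\eta\to0$. ∎

The number of steps in Lemma A.1 depends on the dimension. To remove this dependence, we combine the completion of a martingale to a Gaussian (compare Eldan et al., 2020) with a mimicking argument in the spirit of Gyöngy (1986).

**Proof of Theorem 3.2.** Take $t=(K-1)\delta$ and $T=(K-1)T'$, so that $h=\delta/T'$. Lemma A.1 gives walks
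$$\Xi_0=(0,y_0),\qquad \Xi_{j+1}=\Xi_j+\sqrt{h\alpha_j}\,G_j,\qquad\alpha_j\in\mathcal A,\quad |y_0|\le\varrho,$$
with $\operatorname{dist}(\Xi_T,\mathcal V)\to0$ in probability as $T'\to\infty$. For $1\le k\le K$, let $\mu_k$ be the law of $\Xi_{(k-1)T'}+\sqrt\delta\,G$.

For $1\le k<K$, let $\bar\alpha_k\in\mathcal A$ be the average of the $\alpha_j$ over $(k-1)T'\le j<kT'$, and set
$$H_k=\Xi_{kT'}+\sqrt{\delta(I-\bar\alpha_k)}\,G .$$
With the sum running over the same $j$, successive conditioning gives
$$\mathbb Ee^{i\theta\cdot H_k}=e^{-\delta|\theta|^2/2}\,\mathbb E\exp\Big(i\theta\cdot\Xi_{kT'}+\tfrac h2\sum_j\theta^\top\alpha_j\theta\Big)=e^{-\delta|\theta|^2/2}\,\mathbb Ee^{i\theta\cdot\Xi_{(k-1)T'}} .$$
So $H_k\sim\mu_k$. On the other hand $H_k+\sqrt{\delta\bar\alpha_k}\,G'\sim\mu_{k+1}$, because given the walk, the two Gaussian terms have total covariance $\delta I$.

Now set $X_0=\Xi_0$ and $a_0=I$, so that $X_1\sim\mu_1$. For $k\ge1$, draw $a_k$ from the conditional law of $\bar\alpha_k$ given $H_k=X_k$. By induction $X_k\sim\mu_k$, and in particular $X_K$ has the law of $\Xi_T+\sqrt\delta\,G$.

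Let $T'\to\infty$. The points $y_0$, the laws of $(a_k,G_k)_{k<K}$ and the laws of $\Xi_T$ are tight, so they converge along a subsequence. The independence relations pass to the limit, and the limit $X^*$ of $\Xi_T$ lies in the closed set $\mathcal V$. This proves the first conclusion.

Computing the second moment of the $y$-part of $X_K$ in two ways gives
$$|y_0|^2+\delta m+\delta\sum_{k\ge1}\mathbb E\operatorname{tr}a_k^{yy}=\mathbb E|y^*|^2+\delta m\le r^2+\delta m .$$
Hence $|y_0|\le r$. The second conclusion follows, since $\operatorname{tr}(I_N-a_k^{ww})$ equals $\operatorname{tr}a_k^{yy}$ for $k\ge1$ and vanishes for $k=0$. ∎

## B Details of Section 3.2

We use parameters $\kappa\in(0,1]$, $K=1/\delta$, $M$ and $\tau$, chosen in that order and independent of $n$. Constants $C_0$ depend only on the block. Constants $C$ may also depend on $\kappa,K,M$, but not on $\tau$ or $n$. The constants in $O(\cdot)$ may depend on everything except $n$.

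### B.1 Flattening the Block

Rename the original state $Z^0$, and introduce unknown columns $z^1,\dots,z^L$. Put $Z=(Z^0,z^1,\dots,z^L)\in\mathbb R^{n\times p}$ and
$$Y=(Z,U,h^1,\dots,h^L)\in\mathbb R^{n\times D},\qquad h^j=A_jz^j .$$
Inductively, let $R_j$ bound $\|\phi_j\|$ on arguments with $\|Z^0\|\le R_0+1$, $\|U\|\le\sqrt q+1$, and $\|h^i\|\le3(R_i+1)$ for $i<j$. Let $\Phi(Y)$ list $\phi_0,\phi_1,\dots,\phi_L$, evaluated on the appropriate columns of $Y$, with $\phi_j$ projected onto the ball of radius $R_j$. Then $\Phi$ is regular and bounded by a constant $R$.

Define $\operatorname{res}(Y)=\|Z-\Phi(Y)\|$. This function is invariant under row permutations and uniformly continuous on balls.

W.h.p. $\|W_s\|_{\rm op}\le3$ for all $s$ and $\|U\|\le\sqrt q+1$. On this event, $\operatorname{res}(Y)\le1$ implies that none of the projections is active. Uniform continuity and induction over the layers then give an $\varepsilon'>0$, independent of $n$, such that
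$$\operatorname{res}(Y)\le\varepsilon'\quad\Longrightarrow\quad\|Z^0-f(Z^0)\|\le\varepsilon.\tag{2}$$

### B.2 Walks and Their Row Statistics

Let $w\in\mathbb R^N$ list the entries of the matrices $\sqrt n\,W_s$ and of $U$. Define the norm
$$[w]=\sum_s\|W_s\|_{\rm op}+\|U\|\le C_0|w|/\sqrt n .$$
For standard Gaussian $w$, we have $[w]\le C_0$ w.h.p. and $\mathbb E[w]^4\le C_0$.

Put $y=\kappa Z\in\mathbb R^m$, where $m=np$. Then $Y$ is a quadratic function of $X=(w,y)$:
$$Y(X+v)=Y(X)+J(X)v+Q(v).$$
If $v$ represents the increments $(\dot W_s,\dot U,\kappa\dot Z)$, then
$$J(X)v=\big(\dot Z,\ \dot U,\ (\dot A_jz^j+A_j\dot z^j)_j\big),\qquad Q(v)=\big(0,\ 0,\ (\dot A_j\dot z^j)_j\big).$$
In particular $\|Q(v)\|\le[v^w]\,\|v^y\|/\kappa$.

Call $X$ *tame* if $[w]\le M$ and $\|Z\|\le M$. For tame $X,X'$, the formula for $J$ gives
$$\|J(X)\|_{\rm op}\le C,\qquad |J(X)-J(X')|\le C\big(|w-w'|/\sqrt n+\sqrt n\,\|Z-Z'\|\big).\tag{3}$$

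Let $s_X(v)$ be the array whose $i$-th row is $\big(Q(v)_i,\ (J(X)v)_i(J(X)v)_i^\top\big)$. For $v\sim\mathcal N(0,\Gamma)$, define the *row statistics*
$$S(X,\Gamma)=\mathbb E\,s_X(v)=(b_i,c_i)_{i\le n}.$$
The array $b$ does not depend on $X$, and the $c_i$ are the diagonal blocks of $J\Gamma J^\top$. For $\Gamma\preceq3I$ and tame $X,X'$, (3) yields
$$\|S(X,\Gamma)\|\le C,\qquad\|S(X,\Gamma)-S(X',\Gamma)\|\le C\big(|w-w'|/n+\|Z-Z'\|\big).\tag{4}$$
We compare row statistics in the norm $\|(b,c)\|_*=\|b\|+\frac1n\sum_i|c_i|$, which is at most $2\|(b,c)\|$.

A *walk* is a process $X_{k+1}=X_k+\sqrt\delta\,v_k$, $0\le k<K$, with the following properties. It starts with $w_0=0$ and $\|Z_0\|\le R+1$. Given the past, $v_k\sim\mathcal N(0,\Gamma_k)$, where $\Gamma_k\preceq3I$ and $\Gamma_k^{ww}=I$. Thus $w_k\sim\mathcal N(0,k\delta I)$. Its *linearization* is
$$\bar Y_0=Y(X_0),\qquad\bar Y_{k+1}=\bar Y_k+\sqrt\delta\,J(X_k)v_k+\delta b_k,$$
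where $S_k=(b_k,c_k)=S(X_k,\Gamma_k)$. The first $p$ columns of $\bar Y_k$ are exactly $Z_k$. Given the past, $\bar Y_{k+1}$ is Gaussian with mean $\bar Y_k+\delta b_k$ and row covariances $\delta c_k$.

W.h.p. $[v_k^w]+\|v_k^y\|\le C_0$ for all $k$. We can therefore fix $M=M(\kappa,K)$ such that every walk satisfies $[w_k]\le M$ and $\|(\bar Y_k,S_k)\|\le M-1$ at all steps, w.h.p.

**Lemma B.1.** *Every walk satisfies $\|Y(X_K)-\bar Y_K\|\le C_0\sqrt\delta/\kappa$ w.h.p.*

*Proof.* The difference is $\sum_kE_k$, where $E_k=\delta(Q(v_k)-b_k)$ is conditionally centered and $\|E_k\|\le C_0\delta/\kappa$ w.h.p. For a fixed array $\Lambda$, the quadratic form $v\mapsto n\langle\Lambda,Q(v)\rangle$ has operator norm at most $C\|\Lambda\|$ and rank at most $2m$. So the conditional variance of $\langle\Lambda,E_k\rangle$ is at most $C\|\Lambda\|^2/n$. Hence $\langle E_j,E_k\rangle\to0$ in probability for $j<k$. Expanding $\|\sum_kE_k\|^2$ proves the claim. ∎

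### B.3 Copying One Step

Let $\Pi$ be the projection onto the $w$-coordinates. For $0\preceq a\preceq I$, put $\hat a=a+\Pi(I-a)\Pi$. Then $0\preceq\hat a\preceq2I$ and $\hat a^{ww}=I$. With $X=(w,\kappa Z)$, define
$$e(w;Z,\Sigma)=\min_{0\preceq a\preceq I}\|S(X,\hat a)-\Sigma\|_* .$$
This is the distance from $\Sigma$ to the achievable row statistics. It hardly depends on the weights.

**Lemma B.2.** *Fix $t\in[0,1]$, and let $w$ and $w'$ each have law $\mathcal N(0,tI)$. W.h.p.,*
$$|e(w';\pi Z,\pi\Sigma)-e(w;Z,\Sigma)|\le\tau$$
*simultaneously for all permutations $\pi$ and all $Z,\Sigma$ with $\|Z\|,\|\Sigma\|\le M$.*

*Proof.* Replace $w$ and $w'$ by their Euclidean projections onto the convex set $\{[w]\le M\}$. W.h.p. this changes nothing. By (4), $e$ is now $C/n$-Lipschitz in $w$ and $C$-Lipschitz in $(Z,\Sigma)$. Let $\bar e(Z,\Sigma)$ be its mean over $w$.

For fixed $(Z,\Sigma)$, Gaussian concentration bounds the probability of $|e-\bar e|>\tau/4$ by $2\exp(-\tau^2n^2/C)$. The pairs $(Z,\Sigma)$ have a net of any fixed mesh with $e^{O(n)}$ points. So w.h.p. $|e-\bar e|\le\tau/2$ for all pairs, both at $w$ and at $w'$.

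The map $(W_s,U,Z)\mapsto(\pi W_s\pi^\top,\pi U,\pi Z)$ is orthogonal and sends $Y$ to $\pi Y$. It commutes with $\Pi$ and preserves $[w]$ and the law of $w$. Hence $\bar e(\pi Z,\pi\Sigma)=\bar e(Z,\Sigma)$. ∎

Next, row statistics determine the outcome of a step up to permutation.

**Lemma B.3.** *For all $B,\theta>0$ there is $\theta'>0$ with the following property. Let $V,V'$ be Gaussian arrays with means $\mu,\mu'$, row covariances $c_i,c_i'$, and full covariance matrices at most $BI$. Suppose that $\|\mu\|,\|\mu'\|\le B$ and $\|(\mu-\mu',c-c')\|_*\le\theta'$. Then $\mathsf d(V,V')\le\theta$ w.h.p., uniformly over such arrays.*

*Proof.* Let $\mathcal I$ be the set of rows with $|\mu_i|,|\mu_i'|\le B_1$. Its complement has at most $2nB^2/B_1^2$ rows, and we match each of these to itself. The restrictions of $V-\mu$ and $V'-\mu'$ to these rows have mean squared norm at most $2DB^3/B_1^2$, and their norms concentrate. For large $B_1$, these rows therefore contribute at most $\theta'+\theta/4$ w.h.p., and $|\mathcal I|\ge n/2$.

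Let $\nu$ be the empirical law of the rows of $V$ in $\mathcal I$. By the Gaussian Poincaré inequality, $\int\varphi\,d\nu$ has variance $O(1/n)$ for each Lipschitz $\varphi$. The measures $\mathbb E\nu$ have uniformly bounded fourth moments. It follows that the Wasserstein distance $\mathcal W_2(\nu,\mathbb E\nu)$ tends to zero in probability, uniformly. The same holds for the corresponding measure $\nu'$.

Coupling row by row, and using the Powers–Størmer inequality $|\sqrt c-\sqrt{c'}|^2\le\sqrt D\,|c-c'|$, we get
$$\mathcal W_2(\mathbb E\nu,\mathbb E\nu')^2\le2\big(\theta'^2+\sqrt D\,\theta'\big).$$
Finally, $\mathcal W_2(\nu,\nu')$ is attained by a permutation of $\mathcal I$. Choose $\theta'$ small. ∎

The convex problem defining $e$ can be solved in nearly linear time.

**Lemma B.4.** *Given a tame $X$ and $\|\Sigma\|\le M$, one can compute in $O(n^2\log n)$ operations a representation of a matrix $0\preceq a\preceq I$ such that, w.h.p.,*
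$$\|S(X,\hat a)-\Sigma\|_*\le e(w;Z,\Sigma)+\tau .$$
*Multiplying a vector by $a$ costs $O(n^2)$ operations.*

*Proof.* The dual unit ball of $\|\cdot\|_*$ is $\mathcal B=\{\Lambda:\|\Lambda^b\|\le1,\ \max_i|\Lambda_i^c|\le1\}$. For $\Lambda\in\mathcal B$, write $n\langle\Lambda,s_X(v)\rangle=v^\top\tilde Hv$ with $\tilde H$ symmetric. Then $\|\tilde H\|_{\rm op}\le C$, and the formulas for $J$ and $Q$ let us multiply by $\tilde H$ in $O(n^2)$ operations. Put $H_\Lambda=\tilde H-\Pi\tilde H\Pi$. This matrix has rank at most $2m$, and
$$\langle\Lambda,S(X,\hat a)\rangle=\tfrac1n\operatorname{tr}(\Pi\tilde H)+\tfrac1n\operatorname{tr}(aH_\Lambda).$$
Choose a polynomial $P:[-C,C]\to[0,1]$ with $xP(x)\le\min\{x,0\}+\eta$. Then $a=P(H_\Lambda)$ minimizes the last expression up to an error $2p\eta$.

Start from $\Lambda_1=0$. For $j=1,\dots,T$, set $a_j=P(H_{\Lambda_j})$, and let $\Lambda_{j+1}$ be the projection onto $\mathcal B$ of
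$$\Lambda_j+T^{-1/2}(\tilde S_j-\Sigma).$$
Here $\tilde S_j$ is the average of $\lceil\log n\rceil$ independent copies of $\frac14\big(s_X(G+\hat a_jG)-s_X(G-\hat a_jG)\big)$. Each copy has mean $S(X,\hat a_j)$ and mean squared norm at most $C$. So $\|\tilde S_j-S(X,\hat a_j)\|\to0$ in probability.

The regret bound for projected gradient ascent with bounded gradients on a bounded convex set (Zinkevich, 2003) gives, w.h.p.,
$$\max_{\Lambda\in\mathcal B}\frac1T\sum_j\langle\Lambda,\tilde S_j-\Sigma\rangle\le\frac1T\sum_j\langle\Lambda_j,\tilde S_j-\Sigma\rangle+\frac C{\sqrt T}\le e+2p\eta+\frac C{\sqrt T}+o(1).$$
For $a=\frac1T\sum_ja_j$, the left side is $\|S(X,\hat a)-\Sigma\|_*+o(1)$. Take $\eta$ small and $T$ large, both independent of $n$. ∎

Finally, there are few arrays up to permutation.

**Lemma B.5.** *Fix the number of columns. In polynomial time one can list a set $\mathcal L$ of arrays, each with $O(\log n)$ distinct rows, such that every $Y$ with $\|Y\|\le M$ has $\mathsf d(Y,\mathcal L)\le\tau$.*

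*Moreover, given such a $Y$ and an array $\hat Y$ with $O(\log n)$ distinct rows, one can find in $O(n^2)$ operations a permutation with $\|Y-\pi\hat Y\|\le\mathsf d(Y,\hat Y)+\tau$.*

*Proof.* Placing a grid in each dyadic shell gives a set $E\ni0$ of $O(\log n)$ vectors such that every $v$ with $|v|\le M\sqrt n$ is within $\eta(1+|v|)$ of $E$. Rounding the rows of $Y$ to $E$ moves $Y$ by at most $\eta(1+M)$.

Let $n_v$ be the multiplicity of $v\in E\setminus\{0\}$ after rounding. Put $\beta=\eta^2n/\#E$ and $k_v=\lfloor n_v|v|^2/\beta\rfloor$. Keep $\lceil k_v\beta/|v|^2\rceil\le n_v$ copies of $v$ and set the others to zero. This removes squared mass at most $\beta$ for each $v$, so it moves the array by at most $\eta$.

Up to permutation, the result is determined by the integers $k_v$, whose sum is $O(\#E)$. There are $2^{O(\#E)}=n^{O(1)}$ such lists. Take $\eta=\tau/(2M+4)$.

For the last claim, round $Y$ to $E$ and solve the resulting transportation problem, which has $O(\log n)$ sources and sinks. ∎

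### B.4 The Solver

A *table* is a sequence $(\hat Y_k,\hat\Sigma_k)_{k<K}$ of elements of $\mathcal L$. There are polynomially many tables. Given a table and the weights $w$, the solver constructs a walk $X'$ and its linearization $\bar Y'$ as follows.

1. Sample standard Gaussian vectors $g_0,\dots,g_{K-1}\in\mathbb R^{N+m}$ conditioned on $\sqrt\delta\sum_kg_k^w=w$. Set $w_0'=0$, and let $Z_0'$ be the first $p$ columns of $\hat Y_0$.
2. For $k=0,\dots,K-1$:
   - Use Lemma B.5 to find a permutation $\pi_k$ matching $\hat Y_k$ to $\bar Y_k'$.
   - Use Lemma B.4 at $X_k'$, with target $\pi_k\hat\Sigma_k$, to obtain a matrix $a$.
   - Take the step $v_k'=\Pi g_k+(I-\Pi)\big(ag_k+\sqrt{a-a^2}\,G\big)$.
3. Return the first $p_0$ columns of $Z_K'$.

A run is aborted if the norm bounds required by the lemmas fail.

Since $w$ is standard Gaussian, the $g_k$ are unconditionally independent standard Gaussians. The matrix $a$ at step $k$ does not depend on $g_k,\dots,g_{K-1}$. So $v_k'$ is conditionally Gaussian with covariance $\hat a$, and $w_K'=w$.

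In the implementation, replace $\sqrt{x-x^2}$ by its Bernstein polynomial of degree $\lceil\log n\rceil$ on $[0,1]$. This changes only the $yy$-block of the covariance, by $o(1)$ in operator norm. Thus $X'$ remains a walk, and its row statistics change by $o(1)$. A run costs $O(n^2\log n)$ operations.

**Proof of Theorem 3.4.**

*The reference walk.* Apply Theorem 3.2 to $F(X)=\kappa\Phi(Y(X))$, with $r=\kappa R\sqrt n$. Then $\operatorname{res}(Y(X^*))=0$ and $\|Z^*\|\le R$. After enlarging the probability space, we may assume that the endpoint of the process equals $X^*+\sqrt\delta\,G$.

Add the independent term $\sqrt\delta\,\Pi\sqrt{I-a_k}\,G_k'$ to step $k$. The result is a walk $X$ with covariances $\Gamma_k=\hat a_k$. The sum of the added terms has second moment at most $r^2$. Hence
$$\mathbb E\big([w_K-w^*]+\|Z_K-Z^*\|\big)\le C_0(\kappa+\sqrt\delta/\kappa).$$
Assume $\sqrt\delta\le\kappa^2$. By Markov's inequality, for large $n$ there is an event $\Omega$ of probability at least $1/2$ on which
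$$\|Y(X_K)-Y(X^*)\|\le C_0\kappa,\qquad\|Y(X^*)\|\le C_0.\tag{5}$$

*Tracking.* Let $(\hat Y_k,\hat\Sigma_k)$ be an element of $\mathcal L$ nearest in $\mathsf d$ to the reference array $(\bar Y_k,S_k)$. Run the solver with this random table, using weights and internal randomness independent of the reference. We claim that for each $\theta>0$, if $\tau$ is small enough, then
$$\mathsf d(\bar Y_K',\bar Y_K)\le\theta\quad\text{w.h.p.}\tag{6}$$

At the start, $\mathsf d(\bar Y_0',\bar Y_0)\le\tau$. Suppose that $\mathsf d(\bar Y_k',\bar Y_k)\le\theta_k$ w.h.p., where $\tau\le\theta_k$. Composing $\pi_k$ with the permutation that aligns the reference with the table gives a permutation $\pi$ with
$$\|\bar Y_k'-\pi\bar Y_k\|\le4\theta_k,\qquad\|\pi_k\hat\Sigma_k-\pi S_k\|\le\theta_k .$$

The reference achieves its own statistics, so $e(w_k;Z_k,S_k)=0$. Lemma B.2 holds simultaneously for all arrays and permutations, including those that depend on the weights. It therefore gives $e(w_k';\pi Z_k,\pi S_k)\le\tau$. By (4),
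$$e(w_k';Z_k',\pi_k\hat\Sigma_k)\le C\theta_k .$$
By Lemma B.4, the solver's row statistics then satisfy $\|S_k'-\pi S_k\|_*\le C\theta_k$ w.h.p.

Condition on both walks up to time $k$, including the covariances of their next steps. So far the solver has read only table entries $0,\dots,k$, which are determined by this information. Hence $\bar Y_{k+1}'$ and $\pi\bar Y_{k+1}$ are Gaussian arrays that satisfy the hypotheses of Lemma B.3, with $B=C$ and discrepancy at most $C\theta_k$.

So for any prescribed $\theta_{k+1}>0$, a small enough $\theta_k$ gives $\mathsf d(\bar Y_{k+1}',\bar Y_{k+1})\le\theta_{k+1}$ w.h.p. Choose $\theta_K=\theta,\theta_{K-1},\dots,\theta_0$ in this order, and then $\tau=\min\{1,\theta_0,\dots,\theta_K\}$. This proves (6).

*A good table exists.* Combine (5) and (6) with Lemma B.1 for both walks. On $\Omega$, outside an event of probability $o(1)$,
$$\mathsf d\big(Y(X_K'),Y(X^*)\big)\le\theta+C_0\kappa .$$
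The function $\operatorname{res}$ vanishes at $Y(X^*)$ and is uniformly continuous on the ball of radius $C_0+1$. This radius does not depend on $\kappa$ or $K$. So we can choose $\theta$ and $\kappa$ at the outset so that the displayed distance is at most $\varepsilon$ and forces $\operatorname{res}(Y(X_K'))\le\varepsilon'$. By (2), the output is then an $\varepsilon$-equilibrium w.h.p.

Since $\mathbb P(\Omega)\ge1/2$, some realization of the reference in $\Omega$ has conditional failure probability $o(1)$. The reference is independent of the solver's weights. That realization therefore gives a nonrandom table with which the solver succeeds w.h.p. It also fixes $Z^*$, which proves Remark 3.5.

*Preprocessing.* Run the solver with each table on $n$ independently simulated sets of weights, and evaluate the residuals. Keep the table with the most successes. By Hoeffding's inequality and a union bound over the polynomially many tables, w.h.p. the selected table has success probability $1-o(1)$. ∎

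## C Details of Section 4

**Proof of Theorem 4.1.** Let $|\phi|\le B$ and $T=\lfloor cn\rfloor+1$. After orthonormalizing and adding queries, we may assume that the queries $v_1,\dots,v_T$ are orthonormal for $\langle\cdot,\cdot\rangle$ and that the output is $z=\sum_j\alpha_jv_j$.

Put $\xi_j=Wv_j$, and let $\mathcal F_j$ be generated by $u$, the algorithm's seed, and $\xi_1,\dots,\xi_j$. Then $v_j$ is $\mathcal F_{j-1}$-measurable. By rotation invariance, $\xi_j$ is a standard Gaussian vector independent of $\mathcal F_{j-1}$. Let $P_j$ be the projection onto the span of $v_1,\dots,v_j$.

For a deterministic $\alpha\in\mathbb R^T$, put
$$F_\alpha=\phi\Big(\sigma_Uu+\sum_j\alpha_j\xi_j\Big),\qquad m_j=\mathbb E[F_\alpha\mid\mathcal F_j],\qquad s_j=\sum_{i\le j}\alpha_i^2,\qquad s=s_T .$$
The entries of $m_j$ are i.i.d. and bounded, with second moment $\Psi(s_j,s)$. So $\|m_j\|^2$ concentrates exponentially around this value.

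Given $\mathcal F_{j-1}$, the entries of $F_\alpha-m_{j-1}$ are independent, centered and bounded. Apply Hoeffding's inequality on a $1/2$-net of the unit sphere in the range of $P_j$. This gives
$$\mathbb P\big(\|P_j(F_\alpha-m_{j-1})\|>\zeta\big)\le5^T\exp\big(-\zeta^2n/(8B^2)\big).$$

When $\|W\|_{\rm op}\le3$, the map $\alpha\mapsto F_\alpha$ is Lipschitz with a constant independent of $n$. Also, $\Psi$ is continuous. Take a union bound over $j$ and over a fine net of $\{|\alpha|\le B+1\}$, which has $e^{O(T)}$ points. For each $\eta>0$ and small enough $c$, we find that w.h.p., for all such $\alpha$ and all $j$,
$$\|P_jF_\alpha\|^2\le\Psi(s_{j-1},s)+\eta,\qquad\big|\|F_\alpha\|^2-\Psi(s,s)\big|\le\eta .$$

Suppose now that the output satisfies $\|z-f(z)\|\le c$. Its coefficient vector has $|\alpha|\le B+1$, and we have $f(z)=F_\alpha$ and $\|P_jz\|^2=s_j$. For small $c$ it follows that
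$$s_j\le\Psi(s_{j-1},s)+2\eta,\qquad|s-\Psi(s,s)|\le2\eta.\tag{7}$$
By uniqueness of the root, the second inequality forces $s\to s^*$ as $\eta\to0$.

Since $\phi$ is not identically zero, $s^*>0$. Gaussian integration by parts gives $\partial_t\Psi(t,s^*)\to\chi>1$ as $t\uparrow s^*$. So there is $t^*\in(0,s^*)$ with $\Psi(t^*,s^*)<t^*$. For small $\eta$ we therefore have
$$\Psi(t^*,s)+2\eta\le t^*<s .$$
The function $\Psi(\cdot,s)$ is nondecreasing, since it is the second moment of a martingale. Starting from $s_0=0$, the first inequality in (7) gives $s_j\le t^*$ for every $j$. This contradicts $s_T=s>t^*$. ∎
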